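\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Direct Proof of the Suboptimality Bound for Proximal Gradient Descent in $\ell^{0}$ Sparse Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
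\maketitle

\begin{abstract}
We give a short proof of the theorem of Yang, Feng, Jojic, Yang and Huang that bounds the distance from the limit of proximal gradient descent (PGD) to a global minimizer of $\ell^{0}$ penalized least squares. The original proof passes through an auxiliary capped-$\ell^{1}$ problem, the degree of nonconvexity of its penalty, and a convergence theorem for semi-algebraic functions. Here the bound follows from the normal equations and one application of the Cauchy--Schwarz inequality, and convergence follows from linear algebra. The resulting bound is stronger and can hold with equality. We also show that the original statement, as printed, fails for negative coefficients because an absolute value is missing. Our bound implies the statement with that absolute value restored.
\end{abstract}

\section{Introduction}

This paper concerns the $\ell^{0}$ sparse approximation problem
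\begin{align}\label{eq:problem}
\min_{\bz\in\R^n} L(\bz)=Q(\bz)+\lambda\|\bz\|_0,\qquad Q(\bz)=\|\bx-\bD\bz\|_2^2,
\end{align}
with a signal $\bx\in\R^d$, a dictionary $\bD\in\R^{d\times n}$ and a weight $\lambda>0$. Sparse approximation is NP-hard \citep{Natarajan95}, and a common substitute for an exact solver is proximal gradient descent (PGD), also known as iterative hard thresholding \citep{BD08}. The main theorem of \citet[Theorem~1]{Yang17} bounds the distance between the limit $\hat\bz$ of PGD and a global minimizer $\bz^*$. In place of a restricted isometry condition, it asks that the atoms used by these two vectors be linearly independent. A bound on this distance also appears in \citet[Theorem~5]{YangYu19}, and is applied to subspace clustering by \citet[Section~8]{YangLi22}.

The proof of \citet{Yang17} has four stages. It shows that the supports of the iterates shrink. It deduces convergence to a critical point from the Kurdyka--{\L}ojasiewicz theory of \citet{Bolte14}. It shows that $\hat\bz$ and $\bz^*$ are local solutions of a capped-$\ell^{1}$ problem. Finally, following \citet{Zhang12}, it compares the two local solutions by computing the degree of nonconvexity of the capped-$\ell^{1}$ penalty. We know of no earlier proof of the bound that avoids this auxiliary problem.

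We keep the first stage, replace the second by a linear recursion, and replace the last two by a single chain of inequalities, (\ref{eq:chain}) below. The point is that $\nabla Q(\hat\bz)$ vanishes on the support of $\hat\bz$ and $\nabla Q(\bz^*)$ vanishes on the support of $\bz^*$. Therefore only the symmetric difference of the supports contributes to $\langle\nabla Q(\hat\bz)-\nabla Q(\bz^*),\hat\bz-\bz^*\rangle$, and this already gives a stronger bound. No subdifferential is needed, and no result from the literature is invoked.

One correction is unavoidable. The inequality printed in \citet{Yang17} contains $|\hat\bz_j-b|$ where its proof gives $\bigl||\hat\bz_j|-b\bigr|$, and in the printed form it is false (Example~\ref{ex:sign}). We prove the corrected inequality in full, with the original constants. It agrees with the printed one once the signs of the atoms are chosen so that $\hat\bz\ge0$. We also show that the printed numerator can be kept for arbitrary signs if the denominator is changed. The randomized algorithms of that paper are not treated here.

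The ingredients have clear precedents. The support shrinkage argument is from \citet{Yang17}. The surrogate function used for descent goes back to \citet{DDD04}. Reducing hard thresholding to a linear iteration on a fixed support is the method of \citet{BD08}; see also \citet{Lu14}. \citet{Nikolova13} describes the local minimizers of (\ref{eq:problem}) by normal equations. Pairing the difference of two optimality conditions with the difference of the solutions is a standard device. It is used for continuous penalties by \citet{Zhang12}, \citet{Olsson17} and \citet{Carlsson18}, and in the original proof. Our contribution is to observe that, applied to (\ref{eq:problem}) itself, it yields the whole bound.

\subsection*{Notations}
We write $\bz_j$ for the $j$-th entry of $\bz$, $\supp(\bz)=\{j:\bz_j\neq0\}$, and $\|\bz\|_0=|\supp(\bz)|$. The vector $|\bz|$ has entries $|\bz_j|$. For an index set $\bT$, $\bz_{\bT}$ and $\bD_{\bT}$ consist of the entries and columns indexed by $\bT$. The $j$-th entry of $\nabla Q(\bz)=2\bD^\top(\bD\bz-\bx)$ is $\partial_jQ(\bz)$. The smallest singular value is $\sigma_{\min}$, and $(r)_+=\max\{0,r\}$.

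\section{Proximal Gradient Descent and Its Gap to the Global Optimum}

We first recall the iteration, and then state the bound and compare it with the original one. The proofs are in Section~\ref{sec:proofs}.

\subsection{Algorithm}
Fix $\tau>1$ and $s>0$, and put $\eta=2/(\tau s)$. Starting from $\bz^{(0)}$, PGD computes for $t\ge1$
\begin{align}\label{eq:pgd}
\tilde\bz^{(t)}=\bz^{(t-1)}+\eta\,\bD^\top\bigl(\bx-\bD\bz^{(t-1)}\bigr),\qquad
\bz^{(t)}_j=\begin{cases}0&\text{if }|\tilde\bz^{(t)}_j|<\sqrt{\lambda\eta},\\ \tilde\bz^{(t)}_j&\text{otherwise.}\end{cases}
\end{align}
The vector $\bz^{(t)}$ minimizes
\begin{align}\label{eq:prox}
\bv\mapsto\eta^{-1}\|\bv-\tilde\bz^{(t)}\|_2^2+\lambda\|\bv\|_0,
\end{align}
because in each coordinate it pays the smaller of $\eta^{-1}|\tilde\bz^{(t)}_j|^2$ and $\lambda$.

\subsection{Theoretical Analysis}
Let $\bS=\supp(\bz^{(0)})$. As in \citet{Yang17}, we assume throughout that every column of $\bD$ has Euclidean norm at most $1$ and that
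\begin{align}\label{eq:step}
\|\bx-\bD\bz^{(0)}\|_2\le1,\qquad s>\max\Bigl\{2|\bS|,\ \frac{2(1+\lambda|\bS|)}{\lambda\tau}\Bigr\}.
\end{align}

\begin{lemma}[Convergence to a solution of the normal equations]\label{lem:conv}
The iterates $\bz^{(t)}$ converge to a vector $\hat\bz$, and $\partial_jQ(\hat\bz)=0$ for all $j\in\supp(\hat\bz)$.
\end{lemma}

Let $\bz^*$ be any global minimizer of (\ref{eq:problem}), and put $\hat\bS=\supp(\hat\bz)$ and $\bS^*=\supp(\bz^*)$. We exclude the trivial case $\hat\bz=\bz^*=0$. With an empty maximum read as $0$, define
\begin{align*}
\mu=\max\Bigl\{\max_{j\notin\hat\bS}|\partial_jQ(\hat\bz)|,\ \max_{j\notin\bS^*}|\partial_jQ(\bz^*)|\Bigr\}.
\end{align*}

\begin{theorem}[Distance from the PGD limit to a global minimizer]\label{thm:main}
Suppose $\bD_{\hat\bS\cup\bS^*}$ has full column rank, and let $\kappa_0=\sigma_{\min}(\bD_{\hat\bS\cup\bS^*})$. Then for $0\le\kappa<2\kappa_0^2$,
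\begin{align}\label{eq:main}
\|\hat\bz-\bz^*\|_2\le\frac{1}{2\kappa_0^2-\kappa}
\Bigl(\sum_{j\in\hat\bS\setminus\bS^*}\bigl(\mu-\kappa|\hat\bz_j|\bigr)_+^2
+\sum_{j\in\bS^*\setminus\hat\bS}\bigl(\mu-\kappa|\bz^*_j|\bigr)_+^2\Bigr)^{1/2}.
\end{align}
\end{theorem}

The original theorem is phrased with a parameter $b$, whose defining condition is
\begin{align}\label{eq:b}
0<b<\min\Bigl\{\min_{j\in\hat\bS}|\hat\bz_j|,\ \min_{j\in\bS^*}|\bz^*_j|,\ \frac{\lambda}{\mu}\Bigr\},
\end{align}
where $\lambda/0$ and an empty minimum are $+\infty$. For $\ba\in\R^n$ let
\begin{align*}
N(\ba)=\Bigl(\sum_{j\in\hat\bS\setminus\bS^*}\Bigl(\frac\lambda b-\kappa|\ba_j-b|\Bigr)_+^2
+\sum_{j\in\bS^*\setminus\hat\bS}\Bigl(\frac\lambda b-\kappa b\Bigr)_+^2\Bigr)^{1/2}.
\end{align*}
In this notation, the bound printed in \citet[Theorem~1]{Yang17} is $N(\hat\bz)/(2\kappa_0^2-\kappa)$, for $0<\kappa<\kappa_0^2$.

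\begin{corollary}[The theorem of Yang et al., with the sign corrected]\label{cor:orig}
Under the hypothesis of Theorem~\ref{thm:main}, let $b$ satisfy (\ref{eq:b}). Then
\begin{align}
\|\hat\bz-\bz^*\|_2&\le\frac{N(|\hat\bz|)}{2\kappa_0^2-\kappa}&&\text{for }0<\kappa<2\kappa_0^2,\label{eq:corrected}\\
\|\hat\bz-\bz^*\|_2&\le\frac{N(\hat\bz)}{2\kappa_0^2-2\kappa}&&\text{for }0<\kappa<\kappa_0^2.\label{eq:signed}
\end{align}
\end{corollary}

\begin{remark}
Inequality (\ref{eq:corrected}) is exactly the printed one whenever $\hat\bz_j>0$ on $\hat\bS\setminus\bS^*$. Every instance can be put in this form. Negating the $j$-th column of $\bD$ and the $j$-th entry of $\bz^{(0)}$ negates the $j$-th entry of every iterate and every minimizer, and preserves the hypotheses, $\mu$, $\kappa_0$ and the distance.

Inequality (\ref{eq:corrected}) is also what the original argument establishes. Its last step evaluates the degree of nonconvexity as $(\lambda/b-\kappa|t-b|)_+$ for $|t|>b$. That value is correct for $t>b$, but the degree of nonconvexity is even in $t$, so $t$ should be replaced by $|t|$.
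\end{remark}

\begin{example}[The correction is necessary and the bound is attained]\label{ex:sign}
Take
\begin{align*}
\bD=\bI_3,\qquad \bx=\bz^{(0)}=\bigl(-\tfrac12,\tfrac34,0\bigr)^\top,\qquad \lambda=\tfrac12,\qquad \tau=2,\qquad s=5.
\end{align*}
Then $\|\bx\|_2<1$, the columns of $\bD$ are orthonormal, and (\ref{eq:step}) holds since $5>\max\{4,4\}$. So all the assumptions of \citet{Yang17} are met. The residual at $\bz^{(0)}$ is zero and the threshold is $\sqrt{1/10}<\frac12$, hence $\hat\bz=\bx$. Minimizing $L$ coordinatewise gives $\bz^*=(0,\frac34,0)^\top$. Thus $\|\hat\bz-\bz^*\|_2=\frac12$, $\kappa_0=\mu=1$, and (\ref{eq:b}) reads $0<b<\frac12$. For $b=\frac9{20}$ and $\kappa=\frac12$ the printed bound is
\begin{align*}
\frac{N(\hat\bz)}{2\kappa_0^2-\kappa}=\frac23\Bigl(\frac{10}{9}-\frac{19}{40}\Bigr)=\frac{229}{540}<\frac12,
\end{align*}
so it fails. The right side of (\ref{eq:main}) is $(1-\kappa/2)/(2-\kappa)=\frac12$, so Theorem~\ref{thm:main} holds with equality for every $\kappa\in[0,2)$. Finally, for $0<\kappa<1$ we have $N(\hat\bz)\to1-\kappa$ as $b\uparrow\frac12$. The right side of (\ref{eq:signed}) then tends to $\frac12$, so the coefficient of $\kappa$ in its denominator cannot be reduced.
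\end{example}

\subsection*{Assumptions Used in the Analysis}
Full column rank of $\bD_{\hat\bS\cup\bS^*}$ is the nonsingularity assumption of \citet{Yang17}. That paper also normalizes $\|\bx\|_2\le1$, and assumes that $\bD_{\bS}$ has full column rank in order to obtain convergence. Neither is needed here. The proof of Theorem~\ref{thm:main} uses no property of $\hat\bz$ and $\bz^*$ except the normal equations. Hence (\ref{eq:main}) holds, under the same rank condition, for any two vectors that are least squares solutions on their own supports.

\section{Conclusions}
The gap between the limit of PGD and a global minimizer of (\ref{eq:problem}) can be bounded directly from the normal equations on the two supports. This proves the sign-corrected theorem of \citet{Yang17} in a stronger form, without an auxiliary penalty or nonsmooth analysis.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:conv}}
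\begin{proof}
Condition (\ref{eq:step}) gives $\eta L(\bz^{(0)})\le\eta(1+\lambda|\bS|)<\lambda$ and $\eta|\bS|<1$. Since the columns of $\bD$ have norm at most $1$,
\begin{align}\label{eq:norm}
\eta\|\bD\bu\|_2^2\le\eta\|\bu\|_1^2\le\eta|\bS|\,\|\bu\|_2^2\le\|\bu\|_2^2\qquad\text{whenever }\supp(\bu)\subseteq\bS.
\end{align}

Suppose that $\bz=\bz^{(t-1)}$ is supported in $\bS$ and $L(\bz)\le L(\bz^{(0)})$, as is true for $t=1$. If $\bz_j=0$, then $|\tilde\bz^{(t)}_j|^2\le\eta^2Q(\bz)<\lambda\eta$. Hence $\supp(\bz^{(t)})\subseteq\supp(\bz)$. Expanding the squares shows that
\begin{align*}
M(\bv)=L(\bv)+\eta^{-1}\|\bv-\bz\|_2^2-\|\bD(\bv-\bz)\|_2^2
\end{align*}
differs from (\ref{eq:prox}) by a constant, so $\bz^{(t)}$ minimizes $M$. With (\ref{eq:norm}) this gives $L(\bz^{(t)})\le M(\bz^{(t)})\le M(\bz)=L(\bz)$. By induction the supports are nested, and so they eventually equal a fixed set $\bT\subseteq\bS$.

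If $\bT$ is empty we are done. Otherwise let $\bw$ minimize $\|\bx-\bD_{\bT}\bw\|_2$, so that $\bD_{\bT}^\top\bx=\bD_{\bT}^\top\bD_{\bT}\bw$. For all large $t$ we have $\bz^{(t)}_{\bT}=\tilde\bz^{(t)}_{\bT}$, that is,
\begin{align*}
\bz^{(t)}_{\bT}-\bw=\bigl(\bI-\eta\bD_{\bT}^\top\bD_{\bT}\bigr)\bigl(\bz^{(t-1)}_{\bT}-\bw\bigr).
\end{align*}
By (\ref{eq:norm}) this symmetric matrix has eigenvalues in $[0,1]$, so its powers converge. Thus $\bz^{(t)}$ tends to a vector $\hat\bz$ supported in $\bT$. In the limit the recursion reads $\bD_{\bT}^\top\bD_{\bT}(\hat\bz_{\bT}-\bw)=0$, which says that $\nabla Q(\hat\bz)$ vanishes on $\bT$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $\Delta=\hat\bz-\bz^*$ and $\bg=\nabla Q(\hat\bz)-\nabla Q(\bz^*)=2\bD^\top\bD\Delta$, and let $\bF$ be the symmetric difference of $\hat\bS$ and $\bS^*$. By Lemma~\ref{lem:conv}, $\nabla Q(\hat\bz)$ vanishes on $\hat\bS$. Also $\nabla Q(\bz^*)$ vanishes on $\bS^*$, because $\bz^*$ minimizes $L$ and changing a nonzero entry cannot increase $\|\cdot\|_0$. Hence $\bg_j=0$ on $\hat\bS\cap\bS^*$ and $|\bg_j|\le\mu$ on $\bF$. Since $\Delta$ is supported in $\hat\bS\cup\bS^*$,
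\begin{align}\label{eq:chain}
(2\kappa_0^2-\kappa)\|\Delta\|_2^2
&\le\langle\bg,\Delta\rangle-\kappa\|\Delta\|_2^2
\le\sum_{j\in\bF}\bigl(\mu-\kappa|\Delta_j|\bigr)|\Delta_j|\nonumber\\
&\le\Bigl(\sum_{j\in\bF}\bigl(\mu-\kappa|\Delta_j|\bigr)_+^2\Bigr)^{1/2}\|\Delta\|_2,
\end{align}
the last step by Cauchy--Schwarz. Here $|\Delta_j|=|\hat\bz_j|$ on $\hat\bS\setminus\bS^*$ and $|\Delta_j|=|\bz^*_j|$ on $\bS^*\setminus\hat\bS$. If $\Delta=0$ there is nothing to prove. Otherwise divide by $(2\kappa_0^2-\kappa)\|\Delta\|_2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:orig}}
\begin{proof}
By (\ref{eq:b}) we have $\mu<\lambda/b$, $|\bz^*_j|>b$ on $\bS^*$, and $|\hat\bz_j|>b$ on $\hat\bS$. For (\ref{eq:corrected}), compare with (\ref{eq:main}) term by term, using $|\hat\bz_j|\ge\bigl||\hat\bz_j|-b\bigr|$ on $\hat\bS$. For (\ref{eq:signed}), apply (\ref{eq:main}) with $2\kappa$ in place of $\kappa$, and use $2|\hat\bz_j|\ge|\hat\bz_j-b|$ on $\hat\bS$.
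\end{proof}

\end{document}
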